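# Agnostic Learning of $\mathsf{AC}^0[q]$ up to an Explicit Hard Core

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carmosino, Impagliazzo, Kabanets and Kolokolova [4] showed how to learn $\mathsf{AC}^0[q]$ agnostically, with membership queries under the uniform distribution, to error $\mathsf{poly}(\log n)\cdot\mathsf{opt}$ in quasipolynomial time. We give a learner whose excess error is no longer tied to $\mathsf{opt}$. It runs in quasipolynomial time for every prime $q$, every $\alpha=1/\mathsf{poly}(\log n)$ and every $\epsilon=2^{-\mathsf{poly}(\log n)}$.

- For any target $f$, it outputs $h$ with $\mathrm{dist}(h,f)\le \mathrm{dist}(c,f)+\alpha\cdot\mathrm{dist}(h,c)+\epsilon$ for all circuits $c$ in the class simultaneously. This gives error $(1+O(\alpha))\,\mathsf{opt}+O(\epsilon)$ in the worst case. Under persistent Massart noise it gives $\mathsf{opt}+O(\epsilon)$, even when $\mathsf{opt}$ is a constant.
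- For any $f$, it finds an explicit *hard core*. Outside the core, the hypothesis is as good as every circuit in the class, up to $\epsilon$. Inside, $f$ is nearly balanced on every subset cut out by such a circuit, down to quasipolynomially small measure.

Both results hold under every distribution of min-entropy $n-\mathsf{poly}(\log n)$, given an oracle for its density. For $q=2$, neither the oracle nor the entropy condition can be dropped unless noisy parities are learnable in quasipolynomial time.

**Keywords and phrases** agnostic learning, $\mathsf{AC}^0[q]$, hard-core sets, Hilbert function, online learning, Nisan-Wigderson generator

## 1 Introduction

Proofs of circuit lower bounds have become a source of learning algorithms. Carmosino, Impagliazzo, Kabanets and Kolokolova [3] turned the lower bounds of Razborov and Smolensky [26, 29] into a quasipolynomial-time query learner for $\mathsf{AC}^0[q]$, for each prime $q$. In [4] they treated the *agnostic* setting, where the target $f$ is arbitrary and the learner competes with the distance $\mathsf{opt}$ from $f$ to the class. Their main theorem achieves error $\mathsf{poly}(\log n)\cdot\mathsf{opt}$ under the uniform distribution. To our knowledge, this is still the best published guarantee (see [12, 14]).

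That guarantee is empty when $\mathsf{opt}$ is a constant. Even a factor of $1+\alpha$ would leave an excess error of $\alpha\cdot\mathsf{opt}$. For a circuit with a tenth of its truth table flipped at random, excess error $1/n$ would then require $\alpha=O(1/n)$.

We bound the excess error by a different quantity: a small fraction of the *disagreement between the hypothesis and its competitor*. Throughout, the prime $q$ and the depth $d$ are fixed, and $\mathcal C$ is the class of $n$-variate functions with depth-$d$ $\mathsf{AC}^0[q]$ circuits of size $s\ge n$.

▶ **Theorem 1** (Relative excess error). *There is a randomized algorithm that, given $s$, parameters $\alpha,\epsilon\in(0,1/2]$, and membership queries to any $f\colon\{0,1\}^n\to\{0,1\}$, outputs with probability at least $1-\epsilon$ a circuit $h$ such that*

$$\mathrm{dist}(h,f)\le \mathrm{dist}(c,f)+\alpha\cdot\mathrm{dist}(h,c)+\epsilon\qquad\text{for every }c\in\mathcal C .$$

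*It runs in time $\exp\big(O(\alpha^{-2}\log^{2d+2}s\cdot\log^3(1/\epsilon))\big)$.*

The triangle inequality gives $\mathrm{dist}(h,f)\le(1+4\alpha)\,\mathsf{opt}+2\epsilon$, so Theorem 1 contains the main theorem of [4], with factor $1+o(1)$. But it says more. Suppose that $f$ arises from a circuit by independent label flips, with input-dependent rates up to $1/2-1/\mathsf{poly}(\log n)$. Then we recover the circuit's function to quasipolynomially small error, and the excess error is quasipolynomially small too. If an adversary then changes a further $\beta$ fraction of the labels, the excess error scales with $\beta$ rather than with $\mathsf{opt}$ (Corollary 10).

Theorem 1 follows from a stronger result, which locates the excess error and allows other distributions. Call $\mu$ *$\Delta$-dense* if it is a product distribution reweighted by a function $w\colon\{0,1\}^n\to[0,1]$ of mean at least $2^{-\Delta}$. The function $w$ may have any complexity. In particular, every distribution of min-entropy $n-\Delta$ is $\Delta$-dense.

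▶ **Theorem 2** (Learning up to a hard core). *There is a randomized algorithm that, given $s$, $\Delta$, parameters $\alpha,\epsilon\in(0,1/2]$, access to a $\Delta$-dense distribution $\mu$ (Definition 3), and membership queries to any $f$, outputs with probability at least $1-\epsilon$ a circuit $h\colon\{0,1\}^n\to\{0,1,*\}$ such that, for every $c\in\mathcal C$:*

1. *(Optimality outside the core.)* $\ \Pr_\mu[h\ne *,\ h\ne f]\le\Pr_\mu[h\ne *,\ c\ne f]+\epsilon$.
2. *(Balance inside the core.)* $\ \big|\mathbb E_\mu[(-1)^f\cdot c\cdot \mathbf 1_{h=*}]\big|\le\alpha\cdot\Pr_\mu[c=1,\ h=*]+\epsilon$.

*It runs in time $\exp\big(O(\alpha^{-2}\log^{2d+2}s\cdot(\Delta+\log(1/\epsilon))^3)\big)$.*

One may read $*$ as "don't know". A random guess costs $1/2$. If "don't know" costs slightly less, namely $(1-\alpha)/2$, then the cost of $h$ is at most $\mathsf{opt}+2\epsilon$ for *every* $f$ (Corollary 9). We do not obtain a total Boolean hypothesis with error $\mathsf{opt}+1/\mathsf{poly}(n)$ for every $f$ in quasipolynomial time; see Section 6.

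### 1.1 Our approach

The Razborov-Smolensky method has limited resolution. For polynomials of degree $D$ on $\ell$ variables, it detects correlations down to about $D/\sqrt\ell$. A quasipolynomial-time algorithm can afford only $\ell=\mathsf{poly}(\log n)$, which suggests an unavoidable additive loss of $1/\mathsf{poly}(\log n)$.

We show that this loss can be made *relative*. Assign a reward or a penalty to each input. For any set defined by a circuit in $\mathcal C$, we can find a set whose net payoff is as large, except for a small fraction of *the rewards inside the circuit's set* and a quasipolynomially small additive term. This remains useful when the circuit's set is tiny, and when almost all payoffs are zero. We call this *one-sided learning*.

We apply it to the region where the current hypothesis disagrees with a competitor. The loss is then proportional to the size of that region, and local search gives both theorems.

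### 1.2 Our techniques

The learner of [4] amplifies $f$, applies the Nisan-Wigderson (NW) generator [25], and breaks the generator with a natural property. Undoing the amplification costs the polylogarithmic factor. We keep the NW design and its table-based reconstruction, but use no amplification. There are three steps.

1. We prove a rank inequality for two sets of points, in which the loss depends only on the points where a given polynomial is nonzero.
2. We turn it into an online betting rule. The rule packs the examples of each label greedily into linearly independent layers. It bets on a new point if more positive layers than negative layers span it, by a random margin.
3. We run the rule along an NW design. Its average winnings become the payoff of a circuit, without the loss of a factor of the stretch that a generic hybrid argument incurs.

### 1.3 Related work

For $\mathsf{AC}^0$, error $\mathsf{opt}+\epsilon$ is achievable from random examples [18], and faster with queries [10]. These algorithms rely on Fourier concentration or random restrictions, which fail for modular gates. Binnendyk et al. [1] extend [3] to product distributions in the realizable case. Karchmer [20] gives agnostic query learners with nontrivial savings for other classes, and Goldberg and Kabanets [11] give conditional learners for general circuits. Saptharishi, Shpilka and Volk [28] decode *exact* polynomials of degree $o(\sqrt n)$ from a $1/2-o(1)$ fraction of random errors.

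Rank arguments of the kind we use go back to Smolensky [30]. Remscrim [27] used them to show that explicit functions are nearly balanced on small varieties. The monotonicity behind Lemma 5 is a variant of inequalities of Keevash and Sudakov [21] and Nie and Wang [24]. Kopparty and Srinivasan [22] used polynomials of degree slightly below half the number of variables to compress $\mathsf{AC}^0[2]$ functions. Our random margin is the usual perturbation of online learning [19].

The local search follows the pattern of agnostic boosting [8, 17] and multicalibration [15]. Hard-core sets were introduced by Impagliazzo [16], and are derived from multicalibration in [5]. Those constructions need a way to search the class for a correlated function, which is the computational problem addressed here. The abstention model is due to Chow [7]. Bousquet and Zhivotovskiy [2] showed that pricing abstention just below $1/2$ improves *statistical* rates; Corollary 9 is a computational counterpart.

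**Remainder of the paper.** Section 2 fixes notation. Section 3 constructs the one-sided learner. Section 4 proves Theorems 2 and 1 and their consequences. Section 5 shows that the assumptions on the distribution are needed, and Section 6 lists open questions. The appendix proves Lemma 5.

## 2 Preliminaries

We write $\mathrm{dist}_\mu(f,g)=\Pr_{x\sim\mu}[f(x)\ne g(x)]$ and $\mathsf{opt}_\mu=\min_{c\in\mathcal C}\mathrm{dist}_\mu(c,f)$, and omit $\mu$ when it is uniform. For real $t$, let $t^+=\max(t,0)$ and $t^-=\max(-t,0)$. NOT gates count toward neither size nor depth, so $\mathcal C$ is closed under complement. We assume $n\ge2$. Hidden constants depend only on $q$ and $d$.

### 2.1 Learning algorithms

Our learners query $f$ at points of their choice and output unrestricted Boolean circuits. The target is a fixed function, so repeating a query gives no new information.

▶ **Definition 3** (Dense distributions). Let $\nu$ be a product distribution on $\{0,1\}^n$, and let $w\colon\{0,1\}^n\to[0,1]$ satisfy $\mathbb E_\nu[w]\ge2^{-\Delta}$. The distribution $\mu(x)=w(x)\nu(x)/\mathbb E_\nu[w]$ is called *$\Delta$-dense*. *Access* to $\mu$ means independent samples from $\nu$ and an oracle for $w$, whose values are rationals of bit length $\mathsf{poly}(s+\Delta)$.

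If $\mu$ has min-entropy at least $n-\Delta$, take $\nu$ uniform and $w=2^{n-\Delta}\mu$.

### 2.2 Polynomials and ranks

Polynomials and vector spaces are over $\mathbf{GF}(q)$ unless stated otherwise.

▶ **Lemma 4** ([26, 29]). *For every $c\in\mathcal C$ and $\zeta\in(0,1/2]$, there is a distribution on polynomials $P$ of degree $O(\log^d s\cdot\log(1/\zeta))$ such that $\Pr_P[P(x)\ne c(x)]\le\zeta$ for every $x\in\{0,1\}^n$.*

The original construction gives degree $O(\log^d s)$ at error $1/4$. For the stated form, raise $O(\log(1/\zeta))$ independent copies to the power $q-1$ and take their majority.

For $u\in\{0,1\}^\ell$, let $v_k(u)=\big(\prod_{i\in A}u_i\big)_{A\subseteq[\ell],\,|A|\le k}$. This vector has length $R_k=\sum_{i\le k}\binom\ell i$, and is nonzero because of the coordinate $A=\emptyset$. For $S\subseteq\{0,1\}^\ell$, let $r_k(S)$ be the rank of $\{v_k(u):u\in S\}$.

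There is a degree at which these vectors are much shorter than $2^\ell$, and yet the rank of *every* set changes slowly with the degree.

▶ **Lemma 5** (Slow growth). *Let $D\ge1$ be an integer, $\delta\in(0,1/2]$, $J=\lceil2D/\delta\rceil$ and $\ell\ge16J^2$. Put $k=\lfloor(\frac12-\frac1{16J})\ell\rfloor+D$. Then*

1. *$r_{k-D}(S)\ge(1-\delta)\,r_k(S)$ for every $S\subseteq\{0,1\}^\ell$;*
2. *$R_k\le2^{\ell+1}\exp(-\ell/(128J^2))$.*

The proof is in Appendix A.

## 3 One-sided learning for $\mathsf{AC}^0[q]$

For a product distribution $\nu$ and a *payoff function* $g\colon\{0,1\}^n\to[-1,1]$, define

$$\mathrm{val}_\delta(g)=\max_{c\in\mathcal C}\ \mathbb E_\nu\big[c\cdot\big((1-\delta)g^+-g^-\big)\big].$$

The goal of this section is to find a circuit $a\colon\{0,1\}^n\to\{0,1\}$ with $\mathbb E_\nu[a\cdot g]\ge\mathrm{val}_\delta(g)-\eta$, in time quasipolynomial in $s$ and $1/\eta$. In Sections 3.1 and 3.2, the parameters $D,\delta,\ell,k$ are as in Lemma 5.

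### 3.1 A one-sided rank inequality

▶ **Lemma 6.** *Let $B_0,B_1\subseteq\{0,1\}^\ell$, and let $W_b$ be the span of $\{v_k(u):u\in B_b\}$. Suppose that $\dim W_1=|B_1|$. Let $Z$ be the set of points where some fixed polynomial $Q$ of degree at most $D$ is nonzero. Then*

$$\dim\big((W_0+W_1)/W_0\big)\ \ge\ (1-\delta)\,|B_1\cap Z|-|B_0\cap Z|.$$

**Proof.** On the Boolean cube, the product of $Q$ with a monomial of degree at most $k-D$ is a multilinear polynomial of degree at most $k$. So there is a linear map $M$ with

$$Mv_k(u)=Q(u)\,v_{k-D}(u)\qquad\text{for all }u\in\{0,1\}^\ell.$$

In particular, $\dim MW_b=r_{k-D}(B_b\cap Z)$. The map $M$ induces a surjection from $(W_0+W_1)/W_0$ onto $(MW_0+MW_1)/MW_0$. Therefore

$$\dim\big((W_0+W_1)/W_0\big)\ge r_{k-D}(B_1\cap Z)-r_{k-D}(B_0\cap Z).$$

By Lemma 5 and independence, the first rank is at least $(1-\delta)r_k(B_1\cap Z)=(1-\delta)|B_1\cap Z|$. The second is at most $|B_0\cap Z|$. ◀

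### 3.2 An online betting rule

Distinct points $u\in\{0,1\}^\ell$ arrive one at a time. A player sees $u$, decides whether to bet, and then sees a label $y\in\{0,1\}$. A bet wins $1$ if $y=1$ and loses $1$ if $y=0$. The labeled sequence is fixed in advance.

Our player has an integer parameter $H\ge1$, and starts by choosing $\theta$ uniformly from $\{1,\dots,H\}$. For each label $b$ it keeps *layers* $B_{b,1},B_{b,2},\ldots$, initially empty. Let $W_{b,i}$ be the span of $\{v_k(u):u\in B_{b,i}\}$. On seeing $u$, the player proceeds as follows.

1. For $b=0,1$, find the largest $\lambda_b\ge0$ such that $v_k(u)$ lies in each of $W_{b,1},\dots,W_{b,\lambda_b}$.
2. Compute the *score* $\sigma=\lambda_1-\lambda_0$, and bet if and only if $\sigma\ge\theta$.
3. After seeing $y$, add $u$ to $B_{y,\lambda_y+1}$.

The vectors of each layer remain linearly independent, so a layer has at most $R_k$ points. The layers and scores do not depend on $\theta$. A complete run takes time $\mathsf{poly}(2^\ell,\log H)$.

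▶ **Lemma 7.** *Fix a labeled sequence and a polynomial $Q$ of degree at most $D$. Let $N_b$ be the number of points in the sequence with label $b$ and $Q(u)\ne0$. The expected net winnings of the player are at least*

$$(1-\delta)N_1-N_0-HR_k-2^\ell/H .$$

**Proof.** Fix $\theta$ and consider the potential

$$\Phi=\sum_{i\ge1}\dim\big((W_{0,i}+W_{1,i+\theta})/W_{0,i}\big)=\sum_{i\ge1}\big(\dim W_{1,i+\theta}-\dim(W_{0,i}\cap W_{1,i+\theta})\big),$$

which is initially $0$.

Suppose $y=1$. The point enters positive layer $j=\lambda_1+1$, and $\Phi$ rises by at most $1$. If $\sigma<\theta$, then $j\le\lambda_0+\theta$. In that case either $j\le\theta$, and the layer does not occur in $\Phi$, or $1\le j-\theta\le\lambda_0$, and $v_k(u)\in W_{0,j-\theta}$. Either way, the first expression shows that $\Phi$ is unchanged.

Suppose $y=0$. The point enters negative layer $i=\lambda_0+1$, and the second expression shows that $\Phi$ cannot rise. If $\sigma>\theta$, then $i+\theta\le\lambda_1$, so $v_k(u)\in W_{1,i+\theta}$. This vector is new to $W_{0,i}$, so the intersection grows and $\Phi$ drops by at least $1$.

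Write $G_\theta$ for the net winnings. Counting rounds, at the end we have

$$\Phi\le\#\{y=1,\ \sigma\ge\theta\}-\#\{y=0,\ \sigma>\theta\}=G_\theta+\#\{y=0,\ \sigma=\theta\}.$$

Now apply Lemma 6 to each summand of the final potential. Every negative point is counted. So is every positive point, except for at most $\theta R_k$ points in the first $\theta$ positive layers. Hence

$$\Phi\ge(1-\delta)N_1-N_0-HR_k.$$

Finally, each of the at most $2^\ell$ rounds has $\sigma=\theta$ with probability at most $1/H$. Averaging over $\theta$ proves the lemma. ◀

### 3.3 From betting to a circuit

**Preconditions.** We are given $\delta,\eta\in(0,1/2]$, samples from a product distribution $\nu$, and an oracle for $g\colon\{0,1\}^n\to[-1,1]$. Put $\zeta=\eta/8$ and $p=\lceil\log_2(1/\zeta)\rceil$. Let $\tilde g$ be $g$ rounded toward zero to a multiple of $2^{-p}$, and let $\psi=(1-\delta)\tilde g^+-\tilde g^-$.

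Apply Lemma 4 to a circuit attaining $\mathrm{val}_\delta(g)$. Rounding costs at most $\zeta$, and $|\psi|\le1$. So by averaging, some polynomial $P$ of degree at most $D_0=O(\log^d s\cdot\log(1/\eta))$ satisfies

$$\mathbb E_\nu[\mathbf 1_{P\ne0}\cdot\psi]\ge\mathrm{val}_\delta(g)-2\zeta. \tag{1}$$

This polynomial is used only in the analysis. Set

$$m=\lceil\log_q n\rceil,\quad D=(q-1)mD_0,\quad J=\lceil2D/\delta\rceil,\quad H=\lceil1/\zeta\rceil,\quad \ell=\lceil128J^2\ln(2H/\zeta)\rceil,$$

and take $k$ from Lemma 5. Then

$$HR_k+2^\ell/H\le2\zeta\cdot2^\ell,\qquad \ell=O\big(\delta^{-2}\log^{2d+2}s\cdot\log^3(1/\eta)\big). \tag{2}$$

**Function generator.** We use the polynomial design of [25]. Let $K=\mathbf{GF}(q^m)$ and fix distinct $\xi_1,\dots,\xi_n\in K$. For $u\in\{0,1\}^\ell$, put $\pi_u(\xi)=\sum_{i=1}^\ell u_i\xi^{i-1}$. Draw a table $Y\colon[n]\times K\to\{0,1\}$ whose columns $Y(\cdot,z)$ are independent samples from $\nu$. Define

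$$\varphi_Y(u)=\big(Y(1,\pi_u(\xi_1)),\dots,Y(n,\pi_u(\xi_n))\big).$$

This map has three properties.

- (a) For each $u$, the point $\varphi_Y(u)$ has distribution $\nu$, because $\nu$ is a product distribution.
- (b) For each $Y$, the function $P\circ\varphi_Y$ has degree at most $D$. Indeed, in a basis of $K$, the element $\pi_u(\xi_j)$ consists of $m$ linear forms in $u$. Any function of $m$ elements of $\mathbf{GF}(q)$ has degree at most $(q-1)m$.
- (c) Distinct $u,u'$ read the same table entry in fewer than $\ell$ rows, because $\pi_u-\pi_{u'}$ is a nonzero polynomial of degree less than $\ell$.

**Apply the betting rule.** For each $u$, independently choose $\rho_u$ uniformly among the multiples of $2^{-p}$ in $[0,1)$. Call $u$ *active* if $\rho_u<|\tilde g(\varphi_Y(u))|$. Given $Y$, this has probability exactly $|\tilde g(\varphi_Y(u))|$. Present the active points to the player in lexicographic order, with label $1$ if $\tilde g(\varphi_Y(u))>0$ and label $0$ otherwise.

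For every $u$, active or not, let $A_u(Y,\rho,\theta)\in\{0,1\}$ indicate whether the player would bet on $u$ after seeing the active points that precede it. This does not depend on $\rho_u$. Hence the expected net winnings equal $\sum_u\mathbb E[A_u\cdot\tilde g(\varphi_Y(u))]$.

For each $Y$ and $\rho$, apply Lemma 7 with $Q=P\circ\varphi_Y$, as (b) permits. By (a), the expectation of $(1-\delta)N_1-N_0$ is $2^\ell\,\mathbb E_\nu[\mathbf 1_{P\ne0}\cdot\psi]$. Together with (1) and (2), this gives

$$2^{-\ell}\sum_u\mathbb E\big[A_u\cdot\tilde g(\varphi_Y(u))\big]\ge\mathrm{val}_\delta(g)-4\zeta. \tag{3}$$

**Converting to a predictor.** Choose $Y,\rho,\theta$ as above, and choose $u^*\in\{0,1\}^\ell$ uniformly. For an input $x$, let $Y^x$ be $Y$ with entry $(j,\pi_{u^*}(\xi_j))$ overwritten by $x_j$, for each $j$. Define

$$a(x)=A_{u^*}(Y^x,\rho,\theta).$$

For each fixed $u^*$ and an independent $x\sim\nu$, the table $Y^x$ is distributed as $Y$, and $\varphi_{Y^x}(u^*)=x$. So the expectation of $\mathbb E_\nu[a\cdot\tilde g]$ is exactly the left side of (3). The random variable $\Gamma=\mathbb E_\nu[a\cdot g]$ therefore has mean at least $\mathrm{val}_\delta(g)-5\zeta$.

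Computing $a(x)$ requires $\tilde g(\varphi_{Y^x}(u))$ only for $u$ preceding $u^*$. By (c), each such value depends on fewer than $\ell$ bits of $x$, in known positions. We tabulate all possibilities with at most $4^\ell$ queries to $g$. With these tables wired in, $a$ is an oracle-free circuit of size $2^{O(\ell)}$, constructed in time $2^{O(\ell)}$.

**Raising the confidence.** Since $0\le1-\Gamma\le2$, Markov's inequality gives $\Pr[\Gamma\ge\mathbb E\Gamma-\zeta]\ge\zeta/(2+\zeta)$. Construct $O(\eta^{-1}\log(1/\eta))$ independent candidates. Estimate each payoff to within $\zeta$, using $O(\eta^{-2}\log(1/\eta))$ samples from $\nu$, and keep the candidate with the largest estimate. By Hoeffding's inequality, with probability at least $1-\eta^2$ all estimates are accurate and the chosen payoff is at least $\mathrm{val}_\delta(g)-8\zeta$.

This establishes the one-sided learner.

▶ **Theorem 8** (One-sided learning). *Given $\delta,\eta\in(0,1/2]$, samples from a product distribution $\nu$, and an oracle for $g\colon\{0,1\}^n\to[-1,1]$, one can compute, with probability at least $1-\eta^2$, a circuit $a$ with*

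$$\mathbb E_\nu[a\cdot g]\ge\mathrm{val}_\delta(g)-\eta,$$

*together with an estimate of $\mathbb E_\nu[a\cdot g]$ to within $\eta/8$. The running time is $\exp\big(O(\delta^{-2}\log^{2d+2}s\cdot\log^3(1/\eta))\big)$.*

## 4 Agnostic learning from one-sided learning

### 4.1 Finding the hard core

We now prove Theorem 2.

**Preconditions.** Let $\nu$ and $w$ define $\mu$. Put $\delta=\alpha/2\le1/4$ and $\eta=\epsilon2^{-\Delta}/32$. The *mass* of an event $E$ is $\mathbb E_\nu[w\cdot\mathbf 1_E]$, which equals $\Pr_\mu[E]\cdot\mathbb E_\nu[w]$.

Charge a hypothesis $0$ for a correct answer, $1$ for a wrong answer, and $(1-\delta)/2$ for $*$. Its *cost* is the expectation under $\nu$ of $w$ times the charge.

**Moves.** A move changes the value of $h$ on a set $\{a=1\}$, in one of four ways. For $b\in\{0,1\}$, we may *withdraw* $b$, replacing $b$ by $*$, or *commit* to $b$, replacing $*$ by $b$. A move lowers the cost by exactly $\mathbb E_\nu[a\cdot g]$, where $g$ is zero outside the indicated region and is otherwise given by this table.

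| Move | Region | $g$ where $f=b$ | $g$ where $f\ne b$ |
|---|---|---|---|
| withdraw $b$ | $h=b$ | $-w(1-\delta)/2$ | $w(1+\delta)/2$ |
| commit to $b$ | $h=*$ | $w(1-\delta)/2$ | $-w(1+\delta)/2$ |

Each $g$ takes values in $[-1,1]$, and can be evaluated from $h$ and the oracles for $f$ and $w$.

**Local search.** Start with $h\equiv*$. In each round, run Theorem 8 on the four payoff functions. If some returned circuit has estimated payoff at least $2\eta$, perform one such move. Otherwise stop and output $h$.

As long as the calls succeed, each move lowers the cost by at least $\eta$. The initial cost is at most $1/2$, so there are at most $1/(2\eta)$ moves; we abort if this bound is exceeded. There are thus at most $4/\eta$ calls, and they all succeed with probability at least $1-4\eta\ge1-\epsilon$.

Each move appends one oracle-free circuit and a constant number of gates to $h$. Sizes therefore add from round to round, and the total time is polynomial in $1/\eta$ and the time bound of Theorem 8. This is the bound claimed in Theorem 2.

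Assume that all calls succeed. When the search stops, each of the four payoff functions satisfies

$$\mathrm{val}_\delta(g)\le2\eta+\eta/8+\eta\le4\eta. \tag{4}$$

**Outside the core.** Fix $c\in\mathcal C$ and $b\in\{0,1\}$. Within the event $\{h=b,\ c\ne b\}$, let $A$ be the mass where $f\ne b$, and let $B$ be the mass where $f=b$. The indicator of $c\ne b$ is $c$ or $1-c$, so it lies in $\mathcal C$. Inequality (4) for withdrawing $b$ gives

$$4\eta\ \ge\ \tfrac12(1-\delta)(1+\delta)A-\tfrac12(1-\delta)B\ \ge\ \tfrac12(1-\delta)(A-B).$$

Hence $A-B\le11\eta$. On $\{h=b\}$, the quantity $A-B$ is exactly the mass of the errors of $h$ minus the mass of the errors of $c$. Sum over $b$ and divide by $\mathbb E_\nu[w]\ge2^{-\Delta}$. The result is at most $22\eta2^\Delta\le\epsilon$, which is item 1.

**Inside the core.** Within the event $\{h=*,\ c=1\}$, let $A$ be the mass where $f=b$, and let $B$ be the mass where $f\ne b$. Inequality (4) for committing to $b$ gives

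$$4\eta\ \ge\ \tfrac12(1-\delta)^2A-\tfrac12(1+\delta)B\ \ge\ \tfrac12\big(A-B-2\delta(A+B)\big).$$

This holds for both values of $b$, so $|A-B|\le\alpha(A+B)+8\eta$. Dividing by $\mathbb E_\nu[w]$ gives item 2, and completes the proof of Theorem 2. ◀

### 4.2 Consequences

▶ **Corollary 9.** *Let $h$ satisfy the conclusions of Theorem 2, and let $\bar h$ be $h$ with $*$ replaced by $0$. Then:*

1. *$\mathrm{dist}_\mu(\bar h,f)\le\mathrm{dist}_\mu(c,f)+\alpha\cdot\Pr_\mu[h=*,\ \bar h\ne c]+2\epsilon$ for every $c\in\mathcal C$;*
2. *$\Pr_\mu[h\ne*,\ h\ne f]+\frac{1-\alpha}2\Pr_\mu[h=*]\le\mathsf{opt}_\mu+2\epsilon$.*

**Proof.** Outside the core, the error of $\bar h$ exceeds that of $c$ by at most $\epsilon$. Inside the core, $\bar h$ and $c$ differ exactly where $c=1$, and the excess is $-\mathbb E_\mu[(-1)^f\cdot c\cdot\mathbf 1_{h=*}]$. The balance condition now gives the first claim.

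For the second, apply the balance condition to $c$ and to $1-c$, and add:

$$\Pr_\mu[h=*,\ c=f]-\Pr_\mu[h=*,\ c\ne f]\le\alpha\Pr_\mu[h=*]+2\epsilon.$$

Equivalently, $\frac{1-\alpha}2\Pr_\mu[h=*]\le\Pr_\mu[h=*,\ c\ne f]+\epsilon$. Add item 1 of Theorem 2, and take an optimal $c$. ◀

**Proof of Theorem 1.** Run Theorem 2 with accuracy $\epsilon/2$ and output $\bar h$. By Corollary 9, the inequality of Theorem 1 holds under any $\Delta$-dense distribution. The uniform distribution is the case $w\equiv1$, $\Delta=0$. ◀

Next we combine persistent Massart noise [23] with adversarial noise. Only the adversarial part contributes to the excess error.

▶ **Corollary 10** (Semi-random noise). *Let $s=\mathsf{poly}(n)$, let $1/\alpha$ and $\log(1/\epsilon)$ be at most $\mathsf{poly}(\log n)$, and let $\gamma\ge2\alpha$. Fix $c\in\mathcal C$. Let $e(x)$, for $x\in\{0,1\}^n$, be independent bits with $\Pr[e(x)=1]\le(1-\gamma)/2$. Let $f$ be any function, possibly depending on $e$, with $\mathrm{dist}(f,c\oplus e)\le\beta$. With probability at least $1-\epsilon-o(1)$, the output of Theorem 1 satisfies*

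$$\mathrm{dist}(h,c)\le\frac{4(\beta+\epsilon)}\gamma\qquad\text{and}\qquad\mathrm{dist}(h,f)\le\mathsf{opt}+\frac{6\alpha}\gamma\,\beta+4\epsilon .$$

**Proof.** For a fixed function $h'$,

$$\mathrm{dist}(h',c\oplus e)-\mathrm{dist}(c,c\oplus e)=2^{-n}\sum_{x:\,h'(x)\ne c(x)}(1-2e(x)).$$

The mean is at least $\gamma\cdot\mathrm{dist}(h',c)$. By Hoeffding's inequality, a downward deviation of more than $\epsilon$ has probability at most $\exp(-\epsilon^22^n/2)$.

All members of $\mathcal C$, and all possible outputs of the algorithm, have descriptions of quasipolynomial length. Take a union bound over them. Passing from $c\oplus e$ to $f$ changes the difference by at most $2\beta$. So with probability $1-o(1)$, every such $h'$ satisfies

$$\mathrm{dist}(h',f)-\mathrm{dist}(c,f)\ge\gamma\cdot\mathrm{dist}(h',c)-2\beta-\epsilon. \tag{5}$$

For $h'=h$, Theorem 1 bounds the left side by $\alpha\cdot\mathrm{dist}(h,c)+\epsilon$. Since $\gamma-\alpha\ge\gamma/2$, the first claim follows.

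For an optimal $c^*\in\mathcal C$, the left side of (5) is at most $0$, so $\mathrm{dist}(c^*,c)\le(2\beta+\epsilon)/\gamma$. Hence $\mathrm{dist}(h,c^*)\le(6\beta+5\epsilon)/\gamma$. Theorem 1 with competitor $c^*$ gives the second claim. ◀

Dense distributions also let us enlarge the class of competitors under the uniform distribution.

▶ **Corollary 11** (Side information). *Given a circuit for any map $\tau\colon\{0,1\}^n\to[N]$, the guarantee of Theorem 1 can be achieved against all functions $x\mapsto c_{\tau(x)}(x)$ with $c_1,\dots,c_N\in\mathcal C$. The running time has $\log(N/\epsilon)$ in place of $\log(1/\epsilon)$, and a further factor polynomial in the size of the given circuit.*

**Proof.** For each $i\in[N]$, run Theorem 2 with $w=\mathbf 1_{\tau=i}$, $\Delta=\lceil\log_2(2N/\epsilon)\rceil$ and accuracy $\epsilon/(4N)$. Use the resulting $\bar h$ on the cell $\{\tau=i\}$. Cells of measure below $\epsilon/(2N)$ have total measure at most $\epsilon/2$. On the other cells, apply item 1 of Corollary 9 and sum, weighting each cell by its measure. ◀

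For example, taking $\tau$ to be the Hamming weight lets the competing circuits use majority, and every other symmetric function of the whole input, as extra inputs.

## 5 Hardness of removing the assumptions on the distribution

Theorem 2 uses an oracle for $w$, and takes quasipolynomial time only when $\Delta$ is polylogarithmic. For $q=2$ we show that both restrictions are needed. Here LPN is the problem of recovering an $n$-variate parity from uniform examples with independent label noise of rate $1/8$. The idea of making queries useless by choosing a random support is from Feldman [9].

▶ **Proposition 12.** *Let $q=2$. Suppose that an algorithm receives labeled examples from $\mu$ and membership queries to $f$, runs in time $T\le2^{n/6}$, and with probability at least $2/3$ outputs a circuit of error at most $\mathsf{opt}_\mu+1/10$. Suppose further that either*

- *(a) it works for all $2$-dense $\mu$, with $\nu$ uniform and no oracle for $w$; or*
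- *(b) it works for all $\Delta$-dense $\mu$, with $\nu$ uniform and an oracle for $w$, where $\Delta\le n/2$ and $T\le2^\Delta/100$.*

*Then LPN can be solved with constant probability in time $\mathsf{poly}(n,T)$.*

**Proof.** Let $\chi$ be the hidden parity, and let $g$ be its truth table with independent noise of rate $1/8$. With probability $1-o(1)$, we have $\mathrm{dist}(g,\chi)=1/8\pm o(1)$.

Let $S$ contain each input independently with probability $p$, where $p=1/2$ in case (a) and $p=2^{1-\Delta}$ in case (b). Let $w=\mathbf 1_S$, so that $\mu$ is uniform on $S$ and has the required density with probability $1-o(1)$. Set $f=g$ on $S$. Off $S$, set $f=1-g$ in case (a) and $f=0$ in case (b).

In the real experiment, we draw $S$ and then $T$ examples from it. Consider instead drawing $T$ uniform points first, placing them in $S$, and adding every other point with probability $p$. For an outcome with distinct examples, the ratio of its probabilities in the two experiments is $(p2^n/|S|)^T$. In the second experiment, with probability $1-o(1)$, the examples are distinct and, by Chebyshev's inequality, $|S|=(1\pm2^{-n/5})p2^n$. The experiments therefore have statistical distance $o(1)$.

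We simulate the second experiment using $T$ LPN examples. In case (a), answer each new query outside the examples with a fresh fair bit, which is its correct distribution. In case (b), answer it with $w=f=0$. This is correct for all queries except with probability $pT\le1/50$.

Condition on $g$ and the transcript of the second experiment. These determine the output $h$, and all but $2T$ points still belong to $S$ independently with probability $p$. By Chebyshev's inequality, with probability $1-o(1)$,

$$\mathrm{dist}_\mu(h,f)=\mathrm{dist}(h,g)\pm o(1),\qquad \mathrm{dist}_\mu(\chi,f)=1/8\pm o(1).$$

So with probability at least $2/3-1/50-o(1)$, the simulation yields a circuit with $\mathrm{dist}(h,\chi)\le1/8+1/10+1/8+o(1)<0.4$. The Goldreich-Levin algorithm [13] lists, in polynomial time and with high probability, all parities within distance $0.4$ of a given circuit. Fresh examples then identify $\chi$. ◀

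Thus, unless LPN has a quasipolynomial-time algorithm, no quasipolynomial-time learner can dispense with the oracle, and none can handle $\Delta=(\log n)^{\omega(1)}$.

## 6 Open questions

Can a total Boolean hypothesis achieve error $\mathsf{opt}+1/\mathsf{poly}(n)$ for every $f$ in quasipolynomial time? Theorem 2 confines the difficulty to the core, where one would have to detect biases far below $1/\mathsf{poly}(\log n)$. By boosting [8], such a learner would also learn majorities of $\mathsf{AC}^0[q]$ circuits. Exponentially small correlation bounds against polynomials are now known for the XOR of majorities [6], but we do not know how to turn them into a natural property.

Our running time has $\Delta^3$ in the exponent, while Proposition 12 only gives evidence for a linear dependence. What is the right exponent?

Finally, our hypotheses perform Gaussian elimination on matrices of quasipolynomial size. Can the same guarantees be achieved by hypotheses that are themselves $\mathsf{AC}^0[q]$ circuits of quasipolynomial size?

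## A Slow growth of ranks

We prove Lemma 5. The first step is a standard-monomial argument of the kind used in [21, 24].

▶ **Lemma 13.** *For every $S\subseteq\{0,1\}^\ell$, the ratio $r_j(S)/R_j$ is non-increasing in $j$, for $0\le j\le\ell$.*

**Proof.** Order the sets $A\subseteq[\ell]$ by size, breaking ties by $\sum_{i\in A}2^i$. Call $A$ *standard* if the monomial $u^A=\prod_{i\in A}u_i$, as a function on $S$, is not a linear combination of earlier monomials. Since row rank equals column rank, $r_j(S)$ is the number of standard sets of size at most $j$.

If $B$ precedes $A$ and $i\notin A$, then $B\cup\{i\}$ precedes $A\cup\{i\}$. So multiplying a linear dependence by $u_i$ shows that supersets of nonstandard sets are nonstandard.

Let $n_i$ be the number of standard sets of size $i$. Every subset of a standard set is standard, so counting inclusions gives $(i+1)n_{i+1}\le(\ell-i)n_i$. That is, $n_i/\binom\ell i$ is non-increasing in $i$. The ratio $r_j(S)/R_j$ is the average of these numbers over $i\le j$, with weights $\binom\ell i$, so it is non-increasing too. ◀

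**Proof of Lemma 5.** Put $\kappa=1/(16J)$ and $k_0=k-D=\lfloor(1/2-\kappa)\ell\rfloor$. Note that $\kappa\ell\ge J$ and $k\le\ell$.

For $k_0+1-J\le i<\ell$ we have $i\ge(1/2-2\kappa)\ell$, and hence

$$\binom\ell i\Big/\binom\ell{i+1}=\frac{i+1}{\ell-i}\ge\frac{1-4\kappa}{1+4\kappa}\ge1-\frac1{2J}.$$

Let $k_0\le j<\ell$. Since $(1-\frac1{2J})^J\ge\frac12$, each of the $J$ coefficients $\binom\ell j,\dots,\binom\ell{j+1-J}$ is at least $\frac12\binom\ell{j+1}$. Thus $R_j\ge\frac J2\binom\ell{j+1}$, which gives $R_{j+1}\le(1+2/J)R_j$. Applying this $D$ times,

$$R_k\le e^{2D/J}R_{k_0}\le e^\delta R_{k_0}.$$

By Lemma 13, $r_{k_0}(S)\ge(R_{k_0}/R_k)\,r_k(S)\ge e^{-\delta}r_k(S)\ge(1-\delta)r_k(S)$. This is item 1.

Hoeffding's inequality gives $R_{k_0}\le2^\ell e^{-2\kappa^2\ell}=2^\ell e^{-\ell/(128J^2)}$. Since $e^\delta\le2$, item 2 follows. ◀
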